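# Which Neural Architectures Have Parameter Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph metanetwork reads the weights of another network by passing messages on a graph that encodes them. Ideally this graph is about as small as the parameter vector, respects the permutation symmetries of the weights, and lets the metanetwork recover the network function. We show that these three goals can be incompatible, and we determine the trade-off over all possible graphs. For analytic architectures written with averages, the smallest graph meeting the last two goals has, up to a constant factor, the size of the costliest tensor contraction in the Taylor series of the network. A Transformer of width $d$ with $m$ learned tokens has $\Theta(md+d^2)$ parameters but needs size $\Theta(m^2d+md^2)$. We also settle how much can be saved by giving up symmetry: among all graphs, with arbitrary symmetry groups, it is asymptotically optimal to label every index of some hidden dimensions and leave the others alone.

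## 1 Introduction

Metanetworks take the parameters of neural networks as their input. Lim et al. (2024) build them by turning the input network into a graph and applying a graph neural network, which gives a Graph Metanetwork (GMN). On the computation graph, a GMN respects permutation symmetries and can simulate the forward pass. Weight sharing makes that graph large, so they introduce *parameter graphs*, which spend one edge on each parameter. They design these by hand for several layer types, and expect their forward-pass result to carry over.

We ask a question that comes before any such design. **Does every architecture have a parameter graph, and if not, how large must its graph be?** We allow any graph, including auxiliary nodes, parameter-free edges and repeated parameters.

The answer is determined by the Taylor series of the network in its weights. Each term is a tensor contraction, and the costliest contraction gives the optimal size. Ordinary linear, convolution and attention layers cause no difficulty. Learned tokens and weight-normalized low-rank adapters do, and no redesign of the graph removes it. There are architectures with $\Theta(n^2)$ parameters whose graphs need size $n^k$, for any fixed $k$.

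One can instead keep the graph small and break symmetry, for example by numbering the learned tokens. It is natural to hope that a subtler construction would retain much more symmetry. We prove that none does. For architectures built from matrices with all widths $n$, every graph of size $o(n^3)$ that determines the function loses a factor $(n!)^{\tau-o(1)}$ of the symmetries. Here $\tau$ is the least number of hidden dimensions that meet all cycles of the contractions. A loss of $(n!)^\tau$ already permits size $O(n^2)$.

## 2 Graph Encodings of Neural Networks

**Motivation.** Apply one shared layer to learned tokens $z_l$ and pool the result, giving $f=\sum_{l,k}\tanh(z_l\cdot w_k)$. The obvious parameter graph has nodes for tokens, channels and hidden units, with the entries of $Z$ and $W$ on its edges. Let $Z=W$ be the $4\times4$ biadjacency matrix of either an 8-cycle or two 4-cycles. Every row and column contains two ones, so message passing cannot distinguish the two cases. Yet up to order the rows of $ZW^\top$ are $(2,1,1,0)$ in the first case and $(2,2,0,0)$ in the second, so the outputs differ.

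**Overview of our approach.** This example defeats one graph. To treat all graphs at once, we show that a small graph with many symmetries has a bounded set of neurons on which such a pair of examples can be hidden.

### 2.1 Architectures

Let $\mathcal A$ be a finite set of hidden *axes*. Axis $a$ has an index set $I_a$ of width $n_a$. Put $I=\bigsqcup_a I_a$ and $n=\min_a n_a$. We let $n\to\infty$ with all $n_a\le n^K$, for a fixed $K$. If each member $v$ of a set or tuple $B$ belongs to an axis $a(v)$, its *volume* is $\operatorname{vol}(B)=\prod_{v\in B}n_{a(v)}$.

The weights form finitely many tensors, each mode of which belongs to an axis. Fixed dimensions, such as input positions, kernel offsets and heads, are unrolled. Let $P$ be the set of tensor entries, so that $\theta\in\mathbb R^P$.

An *expression* is built from input coordinates and entries $W[i_1,\dots,i_k]$, where the $i_j$ are index variables, using two operations:

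- applying a continuous function, $\varphi(E_1,\dots,E_r)$;
- summing over an index variable, $\sum_iE$.

An *architecture* $f_\theta(x)$ is an expression without free variables. Its shape is fixed, but the functions $\varphi$ may depend on the widths. Unless stated otherwise, each $\varphi$ is real analytic near every value it receives. This includes tanh, GELU, softmax, and LayerNorm with a positive stabilizer. The architecture is *normalized* if every sum is divided by its width and nothing else depends on the widths.

The group $\Gamma=\prod_a\operatorname{Sym}(I_a)$ acts on $P$, and on weights by $(\gamma\theta)_{\gamma p}=\theta_p$. It preserves $f$. For $L\subseteq\mathcal A$, put $\Gamma_L=\prod_{a\notin L}\operatorname{Sym}(I_a)$.

### 2.2 Encodings

An *encoding* $G$ is a directed multigraph with fixed node and edge labels. Each edge carries at most one parameter, and its label records whether it does. Every parameter is carried at least once. Parameters stored as node features can be modelled by loops. The size $|G|$ is the number of nodes plus the number of edges.

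A GMN on $G$ starts from the labels and parameter values. It applies any number of the sum-aggregation layers of Lim et al. (2024, Section 2.3), which update node, edge and global features, and it outputs the global feature. We allow any feature dimensions and any continuous update functions.

- $G$ is **faithful** if, for every $x$, GMNs on $G$ approximate $\theta\mapsto f_\theta(x)$ uniformly on each compact set.
- The **symmetry group** $H(G)$ consists of those $\gamma\in\Gamma$ under which every GMN on $G$ is invariant. It contains every $\gamma$ induced by a label-preserving automorphism of $G$.
- $G$ is **invariant** if $H(G)=\Gamma$.

An architecture *has a parameter graph* if it has a faithful invariant encoding of size $O(|P|)$.

### 2.3 Diagrams and their cost

A *diagram* $F$ has vertices, each on an axis, and edges, each named by a tensor. An edge has one *slot* for each mode of its tensor, attached to a vertex on the axis of that mode. There are no isolated vertices. The size of $F$ is its number of edges plus its number of slots. The contraction $\hom(F,\theta)$ is the sum, over all assignments of indices to vertices, of the product of the entries selected by the edges.

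At $\theta=0$, the value of a subexpression does not depend on its indices. Expand each $\varphi$ about these values and multiply out, giving each copy of a sum a fresh variable. Collecting isomorphic diagrams writes the Taylor series of $f$ at $0$ as
$$\sum_F c_F(x)\hom(F,\theta),$$
with finitely many terms in each degree. Let $\mathcal D$ be the set of diagrams with $c_F(x)\ne0$ for some $x$.

For $L\subseteq\mathcal A$, let $F_L$ be the simple graph on the vertices whose axes are outside $L$, where two vertices are adjacent if they share an edge of $F$. Define
$$\operatorname{cost}_L(F)=\min_{\text{tree decompositions of }F_L}\ \max_{\text{bags }B}\operatorname{vol}(B),\qquad 
\kappa(L)=\max\Big(|P|,\ \sup_{F\in\mathcal D}\operatorname{cost}_L(F)\Big).$$
The empty graph has cost 1. With equal widths the cost is $n^{\operatorname{tw}(F_L)+1}$. Define $\kappa_q(L)$ in the same way, using only diagrams of size at most $q$.

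**Lemma 1.** *We have $\kappa(L)\le n^{O(1)}$. For a normalized architecture there is a $q$, independent of the widths, such that $\kappa_q=\kappa$.*

The proof is in Appendix A.

## 3 Size and Symmetry of Faithful Encodings

We start with a construction. It labels the indices on the axes in $L$ and passes messages between tuples of the other indices.

**Proposition 1 (construction).** *For every $L\subseteq\mathcal A$ there is a faithful encoding of size $O(\kappa(L))$ whose symmetry group contains $\Gamma_L$. Each parameter lies on exactly one edge.*

Appendix A gives the details. Our first main result is that this construction is optimal under full symmetry.

**Proposition 2 (optimal size).** *For every fixed $q$, each faithful invariant encoding has size $\Omega(\kappa_q(\emptyset))$. For a normalized architecture, the minimum size is therefore $\Theta(\kappa(\emptyset))$.*

The second main result makes no symmetry assumption.

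**Proposition 3 (optimal trade-off).** *For every $q$ and $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. For every faithful encoding $G$ there is $L\subseteq\mathcal A$ with*
$$|G|\ge c\,\kappa_q(L)\qquad\text{and}\qquad |H(G)|\le|\Gamma_L|\cdot|\Gamma|^{\varepsilon}.$$

For a normalized architecture, every faithful encoding is thus matched by one of the finitely many encodings of Proposition 1, up to a constant factor in size and a factor $|\Gamma|^\varepsilon$ in symmetry.

Both results are proved in Appendix B. Whenever a graph violates the bounds, the proof produces two networks that compute different functions and on which *every* GMN agrees, whatever its width and depth.

**Corollary 1.** *Consider a normalized architecture whose widths all equal $n$ and whose highest-order tensors are matrices. Let $w$ be the largest treewidth of $F_\emptyset$ for $F\in\mathcal D$. Let $\tau$ be the least size of a set $L$ for which every $F_L$ is a forest.*

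1. *The smallest faithful invariant encoding has size $\Theta(n^{\max(2,w+1)})$. In particular, a parameter graph exists exactly when $\tau=0$.*
2. *Faithful encodings of size $o(n^3)$ have index $|\Gamma:H(G)|\ge(n!)^{\tau-o(1)}$. Some faithful encoding of size $O(n^2)$ has index at most $(n!)^\tau$.*

Indeed, $\kappa(L)$ is $\Theta(n^2)$ if every $F_L$ is a forest, and is at least $n^3$ otherwise. When $|G|=o(n^3)$, the set in Proposition 3 must therefore have $|L|\ge\tau$. This gives index at least $(n!)^{\tau-\varepsilon|\mathcal A|}$ for every fixed $\varepsilon$. The other claims follow from Propositions 1 and 2.

## 4 Related Work

**Metanetworks.** Lim et al. (2024) and Kofinas et al. (2024) design graphs for many layer types. Later constructions treat language models (Wolanowsky et al., 2026) or compile a representation from an implementation (Kozyra & Bronstein, 2026).

The closest expressivity result is that of Dayan et al. (2026). They prove universality for function-space functionals of MLPs, and universality for MLP and Transformer weights on compact sets in general position. They also exhibit invariant functionals that cannot be approximated in general. These results concern given encodings. Ours range over all encodings, and the target that fails is the network function itself.

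**Symmetric circuits.** The closest techniques come from circuit complexity. Anderson & Dawar (2017) relate symmetric circuits to counting logic through supports of gates. Dawar, Pago & Seppelt (2025) characterize polynomial orbit size by homomorphism polynomials of bounded treewidth, with refinements by Dwivedi et al. (2026) and Dawar et al. (2026). Komarath et al. (2023) find the exponent $\operatorname{tw}+1$ for monotone circuits.

For equal widths, Proposition 2 is close to what the support methods yield. Those methods start from a specified group, such as a symmetric, alternating (Dawar & Wilsenach, 2021) or nested-block group (Pago, 2026). Proposition 3 uses only the *order* of the group. To achieve this, we replace supports by a random choice among many small commuting subgroups.

**Borrowed ideas.** Our expressions, and their evaluation on tuples, follow Geerts & Reutter (2022) and Morris et al. (2019). Our hard weights are a signed version of the construction of Cai et al. (1992). Moving its twist according to a graph-searching strategy follows Dawar & Richerby (2007); see also Neuen (2024). The principle that the hardest pattern governs a linear combination of homomorphism counts is due to Curticapean et al. (2017).

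## 5 Examples

The calculations for this section are in Appendix C.

**Standard layers.** Fix the input size. In a network of linear, convolution, attention, LayerNorm and residual layers, the free variables of each subexpression have volume $O(|P|)$. By Lemma 2 in Appendix A, such a network has a parameter graph.

**Learned tokens.** Exchangeable learned tokens occur as Perceiver latents (Jaegle et al., 2021) and as registers (Darcet et al., 2024). We fix one concrete model:

- Append $m$ learned tokens in $\mathbb R^d$ to a fixed number of linearly embedded data tokens.
- Apply a fixed positive number of pre-norm Transformer blocks, with unmasked attention, a fixed number of heads, inner widths $\Theta(d)$, and any continuous MLP activation, including ReLU.
- Apply a linear readout to the mean token.

**Proposition 4.** *This model has $\Theta(md+d^2)$ parameters, and its smallest faithful invariant encoding has size $\Theta(m^2d+md^2)$. Labelling the learned tokens gives a faithful encoding of size $O(md+d^2)$ and index at most $m!$. If $m=\Theta(d)$ is the smallest width, every faithful encoding of size $o(d^3)$ has index at least $(m!)^{1-o(1)}$.*

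**Low-rank adapters.** Let $f=w^\top\tanh(M\tanh(ux))$ with $x\in\mathbb R$. Let $V=W+BA$, where $W$ is $d\times d$ and the adapter has rank $r\le d$. The base weights count as parameters. LoRA (Hu et al., 2022) uses $M=V$. DoRA (Liu et al., 2024), written with a stabilizer $\epsilon_0>0$, uses
$$M_{ij}=g_iV_{ij}\Big(\epsilon_0+\sum_{j'}V_{ij'}^2\Big)^{-1/2}.$$
The optimal size is $\Theta(d^2)$ for LoRA and $\Theta(d^2r)$ for DoRA. Only the first has a parameter graph.

**All exponents occur.** Take $k\ge2$ axes of width $n$. The one-hidden-layer network $\sum_{i_1,\dots,i_k}\tanh\big(x\sum_{a<b}W^{ab}_{i_ai_b}\big)$ has $\Theta(n^2)$ parameters and optimal size $\Theta(n^k)$.

**The criterion is not an operation count.** The network $\sum_{i,j}\tanh\big(\sum_{k,l}A_{ik}B_{jl}\tanh(xu_kv_l)\big)$ multiplies $n\times n$ matrices. Its diagrams are nevertheless unions of stars, so it has a parameter graph.

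**Fast matrix multiplication.** Proposition 3 also applies to arithmetic circuits. Let $S_n$ permute the rows and columns of $W$ simultaneously. If at least $n^{\varepsilon n}$ of these permutations extend to automorphisms of a circuit for $\operatorname{tr}(W^3)$, then the circuit has size $\Omega_\varepsilon(n^3)$. The threshold is sharp: for every $m=o(n)$, some circuit of size $o(n^3)$ has at least $m!$ such symmetries.

## 6 Conclusion

Whether a parameter graph exists is a property of the architecture, and it can be read from the Taylor diagrams. When none exists, one must either enlarge the graph or lose symmetry, and labelling whole axes attains the optimal trade-off.

**Limitations.** The general characterization needs analytic operations. Its upper and lower bounds are shown to match automatically only for normalized architectures. For other scalings one exhibits a diagram, as in Section 5. The bounds are asymptotic, with large constants, and concern message passing on a graph whose structure does not depend on the weight values.

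The hard weights contain ties. By continuity, their error persists as a supremum over nearby weights in general position, but we make no claim about average error on trained networks.

**Future work.** We do not know an exact criterion for general ReLU architectures, or the corresponding trade-off for scaling and orthogonal symmetries.

## References

- Anderson, Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 2017.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Curticapean, Dell, Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.
- Darcet, Oquab, Mairal, Bojanowski. Vision transformers need registers. ICLR 2024.
- Dawar, Dwivedi, Pago, Seppelt. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541, 2026.
- Dawar, Pago, Seppelt. Symmetric algebraic circuits and homomorphism polynomials. arXiv:2502.06740, 2025.
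- Dawar, Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.
- Dawar, Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986, 2021.
- Dayan, Eitan, Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- Dixon, Mortimer. *Permutation Groups*. Springer, 1996.
- Dwivedi, Pago, Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343, 2026.
- Geerts, Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.
- Hu et al. LoRA: Low-rank adaptation of large language models. ICLR 2022.
- Jaegle et al. Perceiver: General perception with iterative attention. ICML 2021.
- Kempe, Pyber, Shalev. Permutation groups, minimal degrees and quantum computing. arXiv:quant-ph/0607204, 2006.
- Kofinas et al. Graph neural networks for learning equivariant representations of neural networks. ICLR 2024.
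- Komarath, Pandey, Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica*, 2023.
- Kozyra, Bronstein. Interfaces and modules: A scalable representation for weight-space learning across architectures. arXiv:2610.21995, 2026.
- Lim, Maron, Law, Lorraine, Lucas. Graph metanetworks for processing diverse neural architectures. ICLR 2024.
- Liu et al. DoRA: Weight-decomposed low-rank adaptation. ICML 2024.
- Morris et al. Weisfeiler and Leman go neural. AAAI 2019.
- Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. STACS 2024.
- Pago. Optimal lower bounds for symmetric modular circuits. arXiv:2604.04760, 2026.
- Seymour, Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.
- Wolanowsky, Bar-Shalom, Frasca, Maron. Graph metanetworks for transformer based language models. arXiv:2610.18471, 2026.

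## A Graph Construction Details

### A.1 Proof: Bounded Diagrams Suffice (Lemma 1)

Each term of the expansion is a nested expression in sums and products. The sets of free variables along its syntax tree form a tree decomposition of its diagram. Each such set is a copy of a subset of the free variables of a subexpression of $f$. Hence all costs, and also $|P|$, are at most $n^{K'}$ for a constant $K'$.

For a normalized architecture, $c_F(x)\operatorname{vol}(V(F))$ does not depend on the widths, so neither does $\mathcal D$. The bags of an optimal decomposition have at most $K'$ vertices, so their volumes belong to a fixed finite set of monomials in the widths. Each $\operatorname{cost}_L(F)$ is a minimum of maxima of these monomials. Only finitely many functions of the widths arise in this way. Choose one diagram in $\mathcal D$ for each such function and each $L$, and let $q$ bound their sizes. ∎

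### A.2 Tuple graphs

Let $|P|\le N\le n^{O(1)}$. Define the encoding $U(L,N)$ as follows.

- Its nodes are all tuples of volume at most $N$ of indices on axes outside $L$. Repetitions and the empty tuple are allowed. A node is labelled by its sequence of axes.
- For each node $(i_1,\dots,i_k)$ and map $\pi:[k']\to[k]$, join it to $(i_{\pi(1)},\dots,i_{\pi(k')})$ if that tuple is a node. Use one edge in each direction, labelled by $\pi$ and the direction.
- Put each parameter on a loop at the tuple of its indices outside $L$. Label the loop by the tensor name and the indices on axes in $L$.

Tuples have bounded length, so the size is $O(N)$. The group $\Gamma_L$ acts by label-preserving automorphisms.

**Lemma 2.** *Consider an expression without free variables, not necessarily analytic. Suppose that in each subexpression the free variables outside $L$ have volume at most $N$. For every $x$ and every compact set of weights, some GMN on $U(L,N)$ computes the expression exactly.*

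*Proof.* For each subexpression, order its free variables outside $L$. We store its value at the corresponding tuples, as a vector indexed by the assignments to its free variables in $L$.

The loops deliver the tensor entries. The $\pi$-edges copy values when variables are repeated, reordered or added. Functions $\varphi$ and sums over axes in $L$ are node updates. A sum over another axis is the aggregation along the edges that delete that coordinate. A sum over a variable that is not free is a scalar multiplication. Finally, the global feature reads the value at the empty tuple.

Each update is needed only on a compact set, from which it extends continuously. ∎

### A.3 Proof: Faithfulness (Proposition 1)

Take $U(L,\kappa(L))$. For $F\in\mathcal D$, write $\hom(F,\theta)$ as a nested sum along an optimal tree decomposition of $F_L$, with the sums over axes in $L$ outermost. This is possible because the vertices outside $L$ of any edge form a clique, and so lie in a bag. The free variables outside $L$ then always lie in a bag. By Lemma 2, GMNs compute every polynomial in the functions $\hom(F,\cdot)$, $F\in\mathcal D$.

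The values of these functions at $\theta$ determine the Taylor series of the analytic function $t\mapsto f_{t\theta}(x)$ on $\mathbb R$. They therefore determine $f_\theta(x)$. By the Stone–Weierstrass theorem, polynomials in them approximate $f_\theta(x)$ on each compact set. ∎

## B Theory: Lower Bounds for Arbitrary Encodings

### B.1 Symmetries act on colour classes

Colour refinement on $G$ starts from the node labels $\chi^0_\theta$. The colour $\chi^{r+1}_\theta(v)$ consists of $\chi^r_\theta(v)$ and the multiset of triples
$$(\text{edge label},\ \text{parameter value if any},\ \chi^r_\theta(\text{tail}))$$
over the edges into $v$. Write $\theta\sim\theta'$ if the multisets of node colours agree in every round.

All GMNs agree on $\theta$ and $\theta'$ if and only if $\theta\sim\theta'$. This is the standard argument of Morris et al. (2019). If $\theta\sim\theta'$, induction shows that the global features agree, that node features are the same functions of colours, and that edge features are the same functions of label, value and endpoint colours. Conversely, a GMN can one-hot encode and count the finitely many colours that occur in a given round. In particular, if $G$ is faithful, then $\theta\sim\theta'$ implies $f_\theta=f_{\theta'}$.

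Now run the refinement with parameter *names* in place of values, until the partition is stable. Call its parts *node classes*. An *edge class* consists of the edges with a given label, parameter, head class and tail class.

**Lemma 3.** *The group $H(G)$ acts on node classes and edge classes. The action preserves labels and class sizes, and commutes with taking heads, tails and parameters.*

*Proof.* Take $\theta$ with distinct entries, and identify each name with its value. For $\gamma\in H(G)$, the relation $\theta\sim\gamma^{-1}\theta$ says that renaming parameters by $\gamma$ preserves the multiset of colours in every round.

Choose $r$ after stabilization. Node classes correspond both to the colours of round $r$ and to those of round $r+1$, and renaming acts compatibly on the two. An edge class is a colour of round $r+1$ together with a triple in its multiset. Renaming permutes these pairs and preserves their multiplicities. ∎

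This plays the role of rigidification in Anderson & Dawar (2017). For any $\theta$, colours are constant on node classes, so we may write $\chi_\theta^r(X)$ for a class $X$. If an edge class $Y$ has head $X$, every node of $X$ receives $|Y|/|X|$ of its edges.

### B.2 Two combinatorial tools

Write $T'$ for the commutator subgroup of a group $T$.

**Lemma 4.** *Suppose a finite group $T_1\times\dots\times T_m$ acts transitively on a set $\mathcal O$. Then at most $2\log_2|\mathcal O|$ of the groups $T_j'$ act nontrivially.*

*Proof.* Suppose $r$ of them do. Each is normal, so it has no fixed point in $\mathcal O$. Its fixed space in $\mathbb C^{\mathcal O}$ thus has dimension at most $|\mathcal O|/2$.

Decompose $\mathbb C^{\mathcal O}$ into irreducible representations $\rho_1\otimes\dots\otimes\rho_m$. If $\dim\rho_j=1$, then $T_j'$ acts trivially on that summand. So for each of the $r$ indices $j$, the summands with $\dim\rho_j\ge2$ account for at least half of the total dimension. By averaging, some summand has $\dim\rho_j\ge2$ for at least $r/2$ indices. Hence $2^{r/2}\le|\mathcal O|$. ∎

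Fix a diagram $F$ with $F_L$ nonempty. Call $B\subseteq V(F_L)$ *light* if $\operatorname{vol}(B)<\operatorname{cost}_L(F)$, and *heavy* otherwise. The empty set is light.

**Lemma 5.** *One can assign to each light $B$ a component $\eta(B)$ of $F_L-B$ so that $B\subseteq B'$ implies $\eta(B')\subseteq\eta(B)$.*

*Proof.* A *bramble* is a family of connected vertex sets, any two of which intersect or are adjacent. Seymour & Thomas (1993) prove that a graph of treewidth at least $w$ has a bramble such that no set of at most $w$ vertices meets all its members.

Put $z_v=\lceil R\log n_{a(v)}\rceil$. For sufficiently large $R$ there is an integer $w$ such that $B$ is light exactly when $\sum_{v\in B}z_v\le w$. Replace each vertex $v$ by a clique of size $z_v$, and join the cliques of adjacent vertices completely.

Suppose this graph had a tree decomposition with bags of size at most $w$. Replace each bag by the set of vertices whose whole clique it contains. Every clique lies in a bag, and nonempty intersections of subtrees are subtrees. The result is therefore a tree decomposition of $F_L$ with only light bags, which is impossible.

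So the enlarged graph has treewidth at least $w$. Project its bramble to $F_L$. Every light $B$ misses some member, and all the members it misses lie in one component of $F_L-B$. Let $\eta(B)$ be that component. A member that misses $B'$ also misses $B\subseteq B'$, which gives the inclusion. ∎

### B.3 Hiding a diagram from a small graph

Let $b\ge5$. A *$b$-cell on axis $a$* is a subgroup $T\le\Gamma$ together with an orbit $O\subseteq I_a$ and an invariant partition of $O$ into at least $b$ blocks, on which $T$ induces the alternating or symmetric group. The blocks have equal size. The group $T'$ induces the alternating group on them, so it fixes no point of $O$.

The *support* of a cell is the set of all indices it moves, on any axis. Cells are *disjoint* if their supports are.

**Lemma 6.** *Fix $q$ and $\delta>0$, and put $b=\max(5,2^q)$. There is $c>0$ such that the following holds for large $n$. Suppose $G$ is faithful and $H(G)$ contains a family of pairwise disjoint $b$-cells, with at least $\delta n_a$ on each axis $a\notin L$. Then $|G|\ge c\,\kappa_q(L)$.*

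*Proof.* We always have $|G|\ge|P|$. Fix $F\in\mathcal D$ of size at most $q$ with $F_L$ nonempty, and fix $x$ with $c_F(x)\ne0$. Write $\kappa_F=\operatorname{cost}_L(F)$. We assume $|G|<c\kappa_F$ for a small constant $c$ and contradict faithfulness.

**Choosing cells.** Reserve $q2^q$ indices on each axis in $L$, and discard the boundedly many cells that move a reserved index. Let $\mathcal T$ be the direct product of the remaining cells. Give the vertices $v$ of $F_L$ disjoint pools, each containing at least $\delta n_{a(v)}/(2q)$ cells on axis $a(v)$. Choose $T_v$ uniformly and independently from the pool of $v$.

For a node or edge class $X$, put
$$B(X)=\{v\in V(F_L): T_v'\text{ does not fix }X\}.$$
Each $T_v'$ is normal in $\mathcal T$, so $B(X)$ is constant on each $\mathcal T$-orbit $\mathcal O$ of classes. By Lemma 4, the probability that it contains a given heavy set $B$ is at most
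$$\frac{(4q\delta^{-1}\log_2|\mathcal O|)^{|B|}}{\operatorname{vol}(B)}\le\frac{C|\mathcal O|}{\kappa_F},$$
where $C$ depends only on $q$ and $\delta$.

There are at most $2^q$ heavy sets, and the orbit sizes sum to at most $|G|$. If $c<1/(2^qC)$, we can therefore fix the cells $T_v$ so that **every $B(X)$ is light**.

**Choosing weights.** For each vertex $v$ of $F$, let $S_v$ be its set of slots, and put
$$Q_v=\Big\{z\in\{\pm1\}^{S_v}:\prod_sz_s=1\Big\}.$$
We choose disjoint sets $Z_v\subseteq I_{a(v)}$ and surjections $\xi_v:Z_v\to Q_v$ whose fibres have equal size.

- If $a(v)\in L$, use $|Q_v|$ reserved indices.
- Otherwise, use $2|Q_v|\le b$ blocks of $T_v$, and assign each element of $Q_v$ to two blocks.

For $s\in S_v$, define a vector $u_s$ by $u_s(i)=\xi_v(i)_s$ on $Z_v$ and $u_s(i)=0$ elsewhere. For a nonempty set $S$ of slots on one axis,
$$\sum_i\prod_{s\in S}u_s(i)=\begin{cases}|Z_v|&\text{if }S=S_v\text{ for some }v,\\0&\text{otherwise.}\end{cases}\tag{1}$$
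Indeed, slots at different vertices give vectors with disjoint supports. If $S\subsetneq S_v$, flipping one sign in $S$ and one in $S_v\setminus S$ pairs off the terms with opposite signs.

For $t\in\mathbb R^{E(F)}$, define $\theta(t)$ by setting each tensor $W$ to
$$W=\sum_{e\text{ named }W}t_e\bigotimes_{s\text{ a slot of }e}u_s .$$
For any diagram $F'$, the coefficient of $\prod_et_e$ in $\hom(F',\theta(t))$ is a sum over name-preserving bijections $E(F')\to E(F)$. By (1), a bijection contributes $\prod_v|Z_v|$ if it is an isomorphism of diagrams, and contributes zero otherwise. So the coefficient of $\prod_et_e$ in the Taylor series of $f_{\theta(t)}(x)$ is
$$c_F(x)\,|\operatorname{Aut}F|\prod_v|Z_v|\ne0.$$

Write $t^e$ for $t$ with coordinate $e$ negated. Take $\eta$ from Lemma 5, and choose an edge $e_0$ with a vertex in $\eta(\emptyset)$. The function $f_{\theta(t)}(x)$ is not even in $t_{e_0}$. We can thus fix $t$ so that
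$$\theta=\theta(t)\quad\text{and}\quad\theta'=\theta(t^{e_0})\qquad\text{satisfy}\qquad f_\theta(x)\ne f_{\theta'}(x).$$
It remains to prove that $\theta\sim\theta'$.

**Moving the sign.** Say that $\lambda\in\mathcal T$ has *defect* $e$ if $\lambda\theta(t^e)=\theta'$. The identity has defect $e_0$.

Suppose distinct edges $e,e'$ have slots $s,s'$ at a vertex $v$ of $F_L$. Flipping these two signs permutes $Q_v$. Doing this on both copies of $Q_v$, and fixing the other blocks, is an even permutation of the blocks of $T_v$. It is therefore induced by some $\mu\in T_v'$. This $\mu$ negates $u_s$ and $u_{s'}$. It preserves all the other vectors, since it fixes each $Z_{v'}$ with $v'\ne v$ pointwise. Consequently, if $\lambda$ has defect $e$, then $\lambda\mu$ has defect $e'$.

Say that $\lambda$ *suits* a light set $B$ if it has a defect with a vertex in $\eta(B)$. It then suits every subset of $B$ as well. Moving the defect along a path in the connected set $\eta(B)$ gives the following property.

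> (∗) If $\lambda$ suits $B$ and $B'\supseteq B$ is light, then $\lambda\mu$ suits $B'$ for some $\mu\in\prod_{v\notin B}T_v'$.

**Comparing colours.** We prove by induction on $r$ that
$$\chi^r_\theta(X)=\chi^r_{\theta'}(\lambda X)\quad\text{whenever $X$ is a node class and $\lambda$ suits }B(X).\tag{2}$$
For $r=0$ this holds because labels are preserved.

For the inductive step, partition the edge classes $Y$ with head $X$ according to the value $B'=B(Y)$. A group that fixes $Y$ fixes its head and tail. So $B'$ contains both $B(X)$ and $B(\operatorname{tail}Y)$.

For each value $B'$, use (∗) to choose $\lambda'=\lambda\mu$ that suits $B'$. Since $\mu$ fixes $X$, we have $\lambda'X=\lambda X$. Thus $\lambda'$ maps the incoming classes of $X$ with value $B'$ bijectively onto those of $\lambda X$ with value $B'$. It preserves labels and multiplicities. It also suits each $B(\operatorname{tail}Y)$, so the tail colours agree by induction.

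Suppose $Y$ carries the parameter $p$. Let $e$ be a defect of $\lambda'$ with a vertex $v\in\eta(B')$. Since $v\notin B(Y)$, the group $T_v'$ fixes $Y$, and hence fixes every index of $p$. It fixes no point of $Z_v$, so $p$ has no index in $Z_v$. The term of $\theta(t)$ belonging to $e$ therefore vanishes at $p$, and
$$\theta'_{\lambda'p}=\theta(t^e)_p=\theta_p .$$
So the incoming multisets of $X$ and $\lambda X$ agree, which proves (2).

Finally, partition the node classes according to $B(X)$. For each value, (∗) applied to the identity gives a $\lambda$ that suits it. This $\lambda$ permutes the classes with that value and preserves their sizes. By (2), $\theta\sim\theta'$, contradicting faithfulness. ∎

**Remark.** This proof evaluates $f$ only where all tensors absent from $F$ vanish. Analyticity is needed only on that subspace.

### B.4 Proof: Optimal Size (Proposition 2)

If $H(G)=\Gamma$, it contains the symmetric groups of $\lfloor n_a/b\rfloor$ disjoint $b$-element subsets of each $I_a$. These are disjoint $b$-cells. Apply Lemma 6 with $L=\emptyset$ and $\delta=1/(2b)$. The statement for normalized architectures follows from Lemma 1 and Proposition 1. ∎

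### B.5 Large groups contain small cells

The *minimal degree* of a permutation group is the least number of points moved by a nonidentity element. We use two published theorems.

- **Jordan** (see Dixon & Mortimer, 1996, Section 3.3). For every $h$ there is $J(h)$ such that a primitive group on at least $J(h)$ points, with minimal degree at most $h$, contains the alternating group.
- **Kempe, Pyber & Shalev (2006, Theorem A).** A subgroup of $S_\nu$ with minimal degree $m$ has order at most $\nu^{10\nu/m}$ if $m\le\log_2\nu$, and at most $2^{10\nu}$ if $m\ge\log_2\nu$.

**Lemma 7.** *For $b\ge5$ and $\varepsilon>0$ there is $M$ such that, for large $\nu=|I|$, every $H\le\Gamma$ containing no $b$-cell of support size at most $M$ has $|H|\le\nu^{\varepsilon\nu}$.*

*Proof.* Take an integer $h\ge20/\varepsilon$, and put $C=h\max(b,J(h))$ and $M=Ch$. Form a graph on $I$ by joining $i$ to $g(i)$ for each $g\in H$ that moves at most $h$ points.

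Suppose some component has at least $C$ points. Choose a subtree on $C$ points, and one such element $g$ for each of its edges. These elements generate a group $T$ with support size at most $M$ and with an orbit $O$ of size at least $C$. Take a coarsest invariant partition of $O$ with at least two blocks, so that the action on the blocks is primitive.

Some generator moves a block, and thus moves every point of that block. So blocks have size at most $h$, and there are at least $C/h$ of them. The same generator moves at most $h$ blocks. By Jordan's theorem $T$ is a $b$-cell, a contradiction.

All components therefore have fewer than $C$ points. Colour $I$ with $C$ colours, injectively on each component. The stabilizer of this colouring has index at most $C^\nu$ in $H$, and contains no nonidentity element moving at most $h$ points. For $\nu\ge2^h$, the second theorem bounds its order by $\nu^{10\nu/h}$. Hence $|H|\le C^\nu\nu^{\varepsilon\nu/2}\le\nu^{\varepsilon\nu}$ for large $\nu$. ∎

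### B.6 Proof: Optimal Trade-off (Proposition 3)

Put $H=H(G)$, $k=|\mathcal A|$, $\nu=|I|$ and $b=\max(5,2^q)$. Take $M$ from Lemma 7 with $\varepsilon/4$ in place of $\varepsilon$. Call a $b$-cell *small* if its support has size at most $M$. Put $\delta_0=\varepsilon/(4kM)$. Let $L$ be the set of axes on which $H$ has no family of at least $\delta_0\nu$ disjoint small cells.

**Symmetry.** Let $H_0\le H$ be the subgroup that fixes every index on the axes outside $L$. Then $|H|\le|\Gamma_L||H_0|$.

Every cell of $H_0$ lies on an axis in $L$. A maximal disjoint family of small cells in $H_0$ therefore has at most $k\delta_0\nu$ members, and moves at most $\varepsilon\nu/4$ indices. The pointwise stabilizer of these indices has index at most $\nu^{\varepsilon\nu/4}$ in $H_0$. By maximality it contains no small cell, so Lemma 7 gives
$$|H_0|\le\nu^{\varepsilon\nu/2}\le|\Gamma|^\varepsilon .$$
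The last step holds for large $n$ because $|\Gamma|\ge\nu!/k^\nu$.

**Size.** Each axis outside $L$ has its own family of at least $\delta_0\nu$ disjoint small cells, although families for different axes may overlap. Greedily choose $\lfloor\delta_0\nu/(2kM)\rfloor$ cells from each family, keeping all chosen cells disjoint. This is possible because the chosen cells never cover more than $\delta_0\nu/2$ indices, and so exclude at most half of any family. Lemma 6 with $\delta=\delta_0/(4kM)$ now gives $|G|\ge c\,\kappa_q(L)$. ∎

## C Additional Details for the Examples

### C.1 Proof: Learned Tokens (Proposition 4)

**Upper bounds.** The largest sets of free variables occur in the token-wise linear maps, with volume $O(md^2)$, and in attention, with volume $O(m^2d)$. If the token axis is in $L$, all volumes are $O(d^2)$. Lemma 2 gives both encodings, for any continuous activation.

**A diagram.** Set every tensor to zero except the learned tokens $Z$, the first LayerNorm gain $g$, the matrices $W_Q,W_K,W_V,W_O$ of one head in the first block, and the readout $w$. The data tokens are then zero, and all other residual branches vanish. With $s$ data tokens, the output is the analytic function
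$$\frac1{m+s}\sum_iw^\top\Big(z_i+\sum_j\frac{e^{S_{ij}}}{\sum_{j'}e^{S_{ij'}}}\,W_OW_Vy_j\Big).$$
Here the sums run over all tokens, $y_j=\operatorname{LayerNorm}(z_j)$, and $S_{ij}$ is a positive multiple of $(W_Qy_i)^\top W_Ky_j$.

Put $\hat y_j=g\odot z_j$. For $k\ge2$, let $F_k$ be the diagram of
$$\sum_{i,j\text{ learned}}\big((W_Q\hat y_i)^\top W_K\hat y_j\big)^k\;w^\top W_OW_V\hat y_j .$$
It has two token vertices, and the channel vertex of each $Z$-edge carries a gain. It arises with a positive coefficient from the term $S_{ij}^k/k!$ of the numerator. It arises in no other way:

- Terms involving the LayerNorm mean or variance have a $Z$-edge whose channel vertex carries no gain.
- Nonconstant terms of the softmax denominator introduce a third token vertex.
- The residual term and the data queries contain no $W_Q$-edge, and the data values are zero.

So $c_{F_k}\ne0$.

**Its cost.** The diagram contains $k$ internally disjoint paths $i-c-a-c'-j$, whose interior vertices have widths $\Theta(d)$. Fix a tree decomposition. By the Helly property of subtrees, connected sets that pairwise meet a common bag all meet one bag.

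Two of the paths form a cycle. Apply the Helly property to $\{c\}$, $\{a\}$ and the rest of that cycle. This gives a bag of volume $\Omega(d^2\min(m,d))$.

If some bag contains both $i$ and $j$, apply it to $\{i\}$, $\{j\}$ and the interior of one path. This gives a bag of volume $\Omega(m^2d)$. Otherwise, consider the bag containing $i$ that is nearest to the bags containing $j$. It meets the interior of all $k$ paths, so it has volume $\Omega(d^k)$. Since $m\le d^K$, this is also $\Omega(m^2d)$ once we fix $k\ge2K+1$.

Thus $\operatorname{cost}_\emptyset(F_k)=\Omega(m^2d+md^2)$. Proposition 2 applies by the remark in Appendix B.3.

Finally, suppose $m=\Theta(d)$ is the smallest width and $|G|=o(d^3)$. The set $L$ in Proposition 3 must be nonempty, so the index is at least $m!\,|\Gamma|^{-\varepsilon}=(m!)^{1-O(\varepsilon)}$ for every fixed $\varepsilon>0$. ∎

### C.2 Remaining examples

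**Adapters.** Evaluate the LoRA layer as $Wh+B(Ah)$. All volumes are then $O(d^2)$, while for DoRA they are $O(d^2r)$. Lemma 2 gives the upper bounds.

For the DoRA lower bound, take the linear term of each tanh and the cross term in the first-order expansion of the normalizer. This is the only source of the contraction
$$\sum_{i,j,j',k}w_ig_iW_{ij}u_j\;W_{ij'}B_{ik}A_{kj'},$$
whose coefficient is $-x\epsilon_0^{-3/2}$. The triangle $i,j',k$ must lie in a bag, so the cost is at least $d^2r$. Apply Proposition 2.

**All exponents.** Choose an odd $r\ge\binom k2$. The Taylor coefficient of tanh of order $r$ is nonzero, and the multinomial expansion at that order has a term containing every $W^{ab}$. Distinct terms give nonisomorphic diagrams, so nothing cancels. This term has underlying graph $K_k$ and cost $n^k$. Lemma 2 and Proposition 2 give matching bounds.

**Circuits.** Regard the circuit as an encoding, with a parameter loop at each variable gate. Label the other gates by their constant, or by their operation and fan-in. A GMN evaluates the circuit, computing products from power sums by Newton's identities. So the encoding is faithful, and its symmetry group contains every symmetry of the circuit.

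The architecture $\operatorname{tr}(W^3)$ has one axis, and its only diagram is a triangle. Apply Proposition 3 with $\varepsilon/2$. The case $L=\mathcal A$ would give $n^{\varepsilon n}\le(n!)^{\varepsilon/2}$, which is false. Hence $L=\emptyset$, and the size is $\Omega(n^3)$.

For sharpness, sum the terms $W_{ij}W_{jk}W_{ki}$ that have an index in $[m]$ directly, and compute the rest with Strassen's algorithm. This circuit has size $O(mn^2+n^{2.81})$ and is symmetric under $\operatorname{Sym}([m])$.
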